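\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{{\it No Alignment at the Corner}\/:\\ \LARGE Costa's Corner Point Bound for $K$-User Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a real scalar $K$-user Gaussian interference channel in which receiver~1 hears every sender, and let $R^*$ be the rates at which this receiver can decode users $K,\dots,1$ successively. We prove that no code beats $R^*$ in weighted sum-rate when the weights decrease by an explicit factor. Hence $R^*$ is a corner point of the capacity region whenever it is achievable. This gives all $K!$ corner points for fully connected channels with dominant direct links, and for symmetric channels under weak or strong (but not very strong) interference. The converse rules out interference alignment by using a Kn\"othe map to correlate the noise with the interference. In contrast, for $K\geq3$, dominant direct links and generic gains, alignment beats every other point of the polytope spanned by the corners in which user~1 comes first, however weak the interference.
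\end{abstract}

\section{Introduction}

This paper studies the corner points of the capacity region of the $K$-user Gaussian interference channel, at which the users are served in a fixed order of priority. For two users under weak interference the answer was stated by Costa~\cite{Costa85}: if one user communicates at its interference-free capacity, its receiver must be able to decode the other user while treating its own signal as noise. A gap in the argument was found by Sason~\cite{Sason04} and closed by Polyanskiy and Wu~\cite{PW16} and by Bustin \emph{et al.}~\cite{Bustin}. Rioul~\cite{Rioul16} gave a proof based on the Kn\"othe map, which is our starting point. Gohari and Nair~\cite{GN22} later showed that this corner maximizes a weighted sum-rate with positive weights.

For $K\geq3$ these arguments show that the receiver can recover the \emph{sum} of the interfering signals. They do not show that it can recover the terms, and in general it cannot: structured codes may be aligned so that their sum carries much less information than they do together~\cite{BPT10,NG11}. Exact results for $K\geq 3$ have mostly concerned noisy~\cite{AV09}, degraded~\cite{JV10} or very strong~\cite{SJVJ08} interference. Elsewhere one has approximations such as~\cite{BPT10,OEN14}, and even the degrees of freedom are discontinuous in the gains~\cite{EO09}. We know of no earlier extension of Costa's corner point beyond two users.

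Let $R^*$ be the rates at which receiver~1 can decode users $K,\dots,1$ successively. We prove three results for real scalar channels with constant gains.
\begin{enumerate}
\item If receiver~1 hears every sender, all achievable rates satisfy $\sum_k\mu_kR_k\leq\sum_k\mu_kR_k^*$ for nonnegative weights with $\mu_k\geq c\,\mu_{k+1}$, where $c$ is explicit (Theorem~\ref{th:outer}).
\item This bound is attained, for each of the $K!$ orders, when the channel is fully connected with dominant direct links (Definition~\ref{def:dom}), and when it is symmetric with nonzero interference up to the two-user very strong threshold. All corner points of these channels follow, with the exact weighted sum capacity on an open cone of weights at each (Theorem~\ref{th:corners}).
\item Between the corners, decoding all the interference is not optimal. For $K\geq3$, dominant direct links and generic gains, the only Pareto optimal points in the convex hull of the corners that start with user~1 are these corners themselves (Theorem~\ref{th:between}).
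\end{enumerate}
We do not determine the corner point when $R^*$ is not achievable.

The converse uses Fano's inequality, the data processing inequality (DPI), the maximum entropy property (MaxEnt) and the concavity of mutual information in the signal-to-noise ratio. The new step is to \emph{steer} the noise: we correlate it with one part of the interference while leaving the law of the channel output unchanged.

\section{Definitions and Notations}

The channel is
\begin{equation}
Y_i=\sum_{j=1}^K a_{ij}X_j+Z_i,\qquad i=1,\dots,K,
\end{equation}
where the gains $a_{ij}$ are real and each $Z_i$ is a standard Gaussian vector in $\R^n$, independent of the inputs. The messages are independent and uniform. Sender~$j$ maps its message, of rate $R_j$ nats, to a codeword with $\|X_j\|^2\leq nP_j$, and receiver~$j$ must recover it from $Y_j$. The capacity region is the closure of the set of rates for which the average error probabilities can be made to vanish as $n\to\infty$. We call its points achievable. Write
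\[
g_{ij}=a_{ij}^2P_j,\qquad C(x)=\tfrac12\log(1+x),
\]
and assume $g_{ii}>0$ for all $i$.

\begin{definition}[Corner Points]
The \emph{corner point} for the order $1,\dots,K$ is obtained by maximizing $R_1$ over the capacity region, then $R_2$ given this value of $R_1$, and so on. Relabeling the users defines a corner point for each of the $K!$ orders.
\end{definition}

For $K=2$ these are the usual two corner points. Our candidate for the order $1,\dots,K$ is given by
\begin{equation}\label{eq:star}
R^*_k=C\Bigl(\frac{g_{1k}}{T_{k-1}}\Bigr)=\frac12\log\frac{T_k}{T_{k-1}},\qquad\text{where}\quad T_k=1+\sum_{j\leq k}g_{1j},\quad T_0=1.
\end{equation}

\begin{definition}[Dominant Direct Links]\label{def:dom}
The channel is \emph{fully connected with dominant direct links} if
\begin{equation}\label{eq:dom}
0<\frac{g_{ij}}{1+g_{ii}}\leq\frac{g_{jj}}{1+\sum_{m\neq j}g_{jm}}\qquad\text{for all } i\neq j.
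\end{equation}
\end{definition}

A fully connected channel satisfies~\eqref{eq:dom} if, for example, the total interference power at each receiver is at most $\min_i g_{ii}$. For $K=2$ the condition covers all channels with two-sided weak interference.

From now on, \emph{entropies and mutual informations of $n$-dimensional vectors are divided by $n$}. Likewise we set $\langle U,V\rangle=\frac1n\E\{U\cdot V\}$ and call $|U|^2=\langle U,U\rangle$ the power of $U$. All random vectors have finite power. The symbol $G_t$ denotes a zero-mean white Gaussian vector of variance $t$, independent of the other variables in the same expression.

\section{Preliminaries}

We use MaxEnt in its linear form: for every $t>0$,
\begin{equation}\label{eq:maxent}
h(U)\leq h(G_t)+\frac{|U|^2-t}{2t}.
\end{equation}
For a random vector $W$ and side information $O$, define
\[
f_W(s)=I(W;\sqrt s\,W+G_1),\qquad f_W(s\,|\,O)=I(W;\sqrt s\,W+G_1\,|\,O).
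\]
Both functions vanish at $s=0$ and are nondecreasing and concave in $s$~\cite{GSV05}.

The next definition measures how far the ``almost Gaussian'' and ``almost lossless'' properties of~\cite{Rioul16} are from holding exactly.

\begin{definition}[Defects]
Let $A,W,Z$ be independent with zero mean, where $Z$ is standard Gaussian, and let $T\geq1+|A|^2$. With $Y=A+W+Z$, set
\begin{subequations}
\begin{align}
\delta_T(A)&=h(G_T)-h(A+Z),\\
\lambda(A,W)&=f_W(1)-I(W;Y),\\
\Delta_T(A,W)&=\tfrac12\log T-I(A;Y).
\end{align}
\end{subequations}
\end{definition}

Thus $\Delta_T(A,W)$ is the gap to interference-free capacity of the signal $A$ in the presence of interference $W$. The fork lemma of~\cite{Rioul16} splits this gap in two.

\begin{lemma}[Fork Identity]\label{lem:fork}
One has $\Delta_T(A,W)=\delta_T(A)+\lambda(A,W)$, and both terms are nonnegative.
\end{lemma}

\begin{proof}
Each side equals $\frac12\log T+h(W+Z)-h(Y)$. The signs follow from MaxEnt and the DPI.
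\end{proof}

We also need the Kn\"othe map~\cite{Knothe57}. Identities~\eqref{eq:ka} and~\eqref{eq:kb} below are those used in~\cite{Rioul16}. The bound $\psi_i\leq1$ is a standard property of Gaussian mixtures.

\begin{lemma}[Kn\"othe Map]\label{lem:knothe}
Let $S=A+Z$, where $Z$ is standard Gaussian and independent of $A$, and $A$ may have any mean. There is a smooth triangular diffeomorphism $\Psi$ of $\R^n$ such that $\Psi(S)$ is standard Gaussian. Its diagonal derivatives $\psi_i=\partial\Psi_i/\partial y_i$ satisfy $0<\psi_i\leq1$, and
\begin{subequations}
\begin{align}
h(S)-h(Z)&=-\frac1n\sum_i\E\log\psi_i(S),\label{eq:ka}\\
\langle S,\Psi(S)\rangle&=\frac1n\sum_i\E\frac1{\psi_i(S)},\label{eq:kb}\\
\langle Z,\Psi(S)\rangle&=\frac1n\sum_i\E\psi_i(S).\label{eq:kc}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $q_i$ and $F_i$ be the conditional density and distribution function of $S_i$ given $S_1,\dots,S_{i-1}$. They are smooth, and $q_i>0$. Set
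\[
\Psi_i(y)=\Phi^{-1}\bigl(F_i(y_i\,|\,y_1,\dots,y_{i-1})\bigr).
\]
As a function of $y_i$ this is an increasing bijection of $\R$, with derivative $\psi_i=q_i/\varphi(\Psi_i)>0$. Hence $\Psi$ is a triangular diffeomorphism. Each $\Psi_i(S)$ is standard normal given the previous coordinates, so $\Psi(S)$ is standard Gaussian.

The conditional law of $S_i$ is a mixture of normal laws of unit variance. Let $m$ be the mixing measure. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave because $\mathcal I''=-1/\mathcal I$. By Jensen's inequality,
\[
q_i=\int\mathcal I\bigl(\Phi(y_i-x)\bigr)\,dm(x)\leq\mathcal I(F_i)=\varphi(\Psi_i),
\]
that is, $\psi_i\leq1$.

The density of $S$ is $\prod_i\psi_i\,\varphi(\Psi_i)$, which gives~\eqref{eq:ka}. The other two identities come from Stein's formula $\E\{\xi u(\xi)\}=\E u'(\xi)$, valid for $\xi$ standard normal and $u$ smooth and increasing with $\E u(\xi)^2<\infty$. For~\eqref{eq:kb}, fix the other coordinates of $\Psi(S)$ and view $S_i$ as a function of $\Psi_i(S)$; its derivative is $1/\psi_i$. For~\eqref{eq:kc}, fix $A$ and the other coordinates of $Z$ and view $\Psi_i(A+Z)$ as a function of $Z_i$; its derivative is $\psi_i$.
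\end{proof}

\section{Almost Gaussian Noise}

The proofs in~\cite{PW16,Rioul16} replace an almost Gaussian noise by a Gaussian noise of the same power, with an error of order $\sqrt{\delta}$. To obtain a bound on weighted sum-rates we need an error of order $\delta$. We get it by comparing with a Gaussian noise of \emph{smaller} power. The conditional change of variable in the proof comes from~\cite{Rioul17}, and the coupling is closely related to the information-constrained transportation inequality of Bai, Wu and \"Ozg\"ur~\cite{BWO23}.

\begin{lemma}\label{lem:noise}
Let $S=A+Z$ and $\delta=\delta_T(A)$. For every $W$ independent of $S$ and every $0<t<T$,
\begin{equation}
I(W;W+S)\leq f_W(1/t)+\frac{T}{T-t}\,\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi=\sqrt T\,\Psi(S)$, which is white Gaussian of variance $T$. Using additional randomness independent of $(W,S)$, split it as $\Xi=G'+G''$ with independent white Gaussian terms of variances $t$ and $T-t$. Then
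\begin{subequations}
\begin{align}
I(W;W+S)&\leq I(W;W+G',S-G')&&\text{(DPI)}\\
&=f_W(1/t)+I(W;S-G'\,|\,W+G')\\
&\leq f_W(1/t)+h(S-G')-h(S\,|\,G').\label{eq:split}
\end{align}
\end{subequations}
The change of variable $S\mapsto\Xi$ adds the same expected log-Jacobian to $h(S)$ and to $h(S\,|\,G')$. It adds $\delta$ to the former, so
\begin{equation}\label{eq:cond}
h(S\,|\,G')=h(\Xi\,|\,G')-\delta=h(G_{T-t})-\delta.
\end{equation}
By~\eqref{eq:kb}, Jensen's inequality and~\eqref{eq:ka},
\[
\langle S,\Xi\rangle\geq\sqrt T\,e^{h(S)-h(Z)}=Te^{-\delta}\geq T(1-\delta).
\]
Since $S$ is a function of $\Xi$ and $\E\{G'\,|\,\Xi\}=(t/T)\,\Xi$, it follows that $\langle S,G'\rangle\geq t(1-\delta)$. Thus $|S-G'|^2\leq T-t+2t\delta$, and~\eqref{eq:maxent} gives
\[
h(S-G')\leq h(G_{T-t})+\frac{t\delta}{T-t}.
\]
Substitute this and~\eqref{eq:cond} into~\eqref{eq:split}.
\end{proof}

For $T>1$ let $\gamma(T)=(1-1/\sqrt T)^{-2}$. This function is decreasing and larger than~$1$.

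\begin{proposition}\label{prop:flat}
For $T>1$ and $s\geq1$,
\begin{equation}
f_W(s)-f_W(1)\leq\gamma(T)\,(s-1)\,\Delta_T(A,W).
\end{equation}
\end{proposition}

\begin{proof}
Take $t=\sqrt T$, so that $T/(T-t)=t/(t-1)$. By Lemmas~\ref{lem:noise} and~\ref{lem:fork},
\[
f_W(1)-f_W(1/t)\leq\lambda(A,W)+\frac{t}{t-1}\,\delta_T(A)\leq\frac{t}{t-1}\,\Delta_T(A,W).
\]
Dividing by $1-1/t$ shows that the mean slope of $f_W$ on $[1/t,1]$ is at most $\gamma(T)\Delta_T(A,W)$. By concavity, so is its mean slope on $[1,s]$.
\end{proof}

\begin{remark}
For two users, Proposition~\ref{prop:flat} is enough to recover Costa's corner point with a finite slope, a result of~\cite{GN22}. For more users it applies with $W$ equal to the total interference, and says that a cleaner look at this sum would reveal almost nothing new.
\end{remark}

\section{Steering the Noise}

It remains to separate the terms of the sum. With lattice codes, the sum of two codewords of power $P$ can be decoded in unit noise at rate $\frac12\log(\frac12+P)$ per user~\cite{WNPS10,NG11}. For large $P$ each user is then close to capacity, yet neither codeword can be decoded. We show that the small loss of rate is what makes this possible.

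The idea is as follows. If the receiver knows $X+W$ but remains uncertain about $W$, the noise can be correlated positively with $W$, hence negatively with $X$, without changing the law of the output. This reduces the power of $X$ plus noise more than it reduces its entropy, which MaxEnt forbids if $X$ plus noise was almost Gaussian. The following lemma supplies the coupling. Related lower bounds on correlation under an information constraint appear in~\cite{BWO23,Liu23}.

\begin{lemma}[Steering Lemma]\label{lem:steer}
Let $(W,O)$ be jointly distributed, let $s>0$ and put $\phi=f_W(s\,|\,O)$. From $(W,O)$ and independent randomness one can construct a standard Gaussian vector $Z^*$, independent of $O$, such that
\begin{equation}
I(W;Z^*\,|\,O)=\phi\qquad\text{and}\qquad\langle W,Z^*\rangle\geq\frac{2\phi}{\sqrt s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\sqrt s\,W+\tilde Z$, where $\tilde Z$ is standard Gaussian and independent of everything else. Let $\Psi^o$ be the Kn\"othe map of the law of $S$ given $O=o$. Its explicit formula is measurable in $o$. Put $Z^*=\Psi^O(S)$.

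Given $O$, the vector $Z^*$ is standard Gaussian and is a one-to-one function of $S$. Hence it is independent of $O$, and $I(W;Z^*\,|\,O)=I(W;S\,|\,O)=\phi$. Applying Lemma~\ref{lem:knothe} conditionally on $O$ and averaging,
\begin{subequations}
\begin{align}
\sqrt s\,\langle W,Z^*\rangle&=\langle S,Z^*\rangle-\langle\tilde Z,Z^*\rangle\\
&=\frac1n\sum_i\E\Bigl\{\frac1{\psi_i}-\psi_i\Bigr\}&&\text{(by \eqref{eq:kb}, \eqref{eq:kc})}\\
&\geq-\frac2n\sum_i\E\log\psi_i&&(0<\psi_i\leq1)\label{eq:sinh}\\
&=2\phi.&&\text{(by \eqref{eq:ka})}
\end{align}
\end{subequations}
Inequality~\eqref{eq:sinh} is $\sinh x\geq x$ for $x=-\log\psi_i\geq0$.
\end{proof}

\begin{proposition}[No Alignment]\label{prop:noalign}
Let $A,X,W,Z$ be independent with zero mean, where $Z$ is standard Gaussian, and let $T\geq1+|A|^2+|X|^2$. Put $Y=A+X+W+Z$ and
\[
\ell=f_{X+W}(2)-I(X+W;Y).
\]
Then $\ell\geq0$ and
\begin{equation}\label{eq:noalign}
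\Delta_T(A+X,W)\leq3T^2\bigl(\delta_T(A+X)+\ell\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Write $\delta=\delta_T(A+X)$. Split $Z=Z'+Z''$ into independent white Gaussian terms of variance $1/2$, and put $O=X+W+Z'$. Then $Y=O+A+Z''$, so $W\to X+W\to O\to Y$ is a Markov chain. Since $I(X+W;O)=f_{X+W}(2)$,
\begin{equation}\label{eq:ell}
0\leq I(W;O)-I(W;Y)=I(W;O\,|\,Y)\leq I(X+W;O\,|\,Y)=\ell.
\end{equation}
Apply Lemma~\ref{lem:steer} to $(W,O)$ with $s=1/(2T^2)$, and define the steered output
\[
Y^*=O+A+Z^*/\sqrt2.
\]
The vector $A$ is independent of $(W,O,Z^*)$, and $Z^*$ is independent of $O$. Hence $Y^*$ has the same law as $Y$. We bound $h(Y^*\,|\,W)$ in two ways. First,
\begin{subequations}
\begin{align}
h(Y^*\,|\,W)&=h(Y)-I(W;Y^*)\\
&\geq h(Y)-I(W;O,Z^*)&&\text{(DPI)}\\
&=h(Y)-I(W;O)-\phi&&\text{(Lemma~\ref{lem:steer})}\\
&\geq h(Y\,|\,W)-\ell-\phi&&\text{(by \eqref{eq:ell})}\\
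&=h(G_T)-\delta-\ell-\phi.\label{eq:low}
\end{align}
\end{subequations}
Second, $Y^*-W=(A+X+Z')+Z^*/\sqrt2$. Because $A+X+Z'=A+O-W$, its inner product with $Z^*$ equals $-\langle W,Z^*\rangle$. By Lemma~\ref{lem:steer},
\[
|Y^*-W|^2\leq T-\sqrt2\,\langle W,Z^*\rangle\leq T(1-4\phi).
\]
Thus~\eqref{eq:maxent} gives $h(Y^*\,|\,W)\leq h(Y^*-W)\leq h(G_T)-2\phi$. Comparing with~\eqref{eq:low},
\begin{equation}\label{eq:phi}
\phi\leq\delta+\ell.
\end{equation}
Finally, since $s\leq1$,
\begin{subequations}
\begin{align}
f_W(1)&\leq I(W;O)+f_W(1\,|\,O)&&\text{(chain rule)}\\
&\leq I(W;O)+\phi/s&&\text{(concavity)}\\
&\leq I(W;Y)+\ell+2T^2(\delta+\ell).&&\text{(by \eqref{eq:ell}, \eqref{eq:phi})}
\end{align}
\end{subequations}
This bounds $\lambda(A+X,W)$. By Lemma~\ref{lem:fork}, $\Delta_T(A+X,W)\leq(1+2T^2)(\delta+\ell)$, and~\eqref{eq:noalign} follows.
\end{proof}

\begin{remark}
The order $T^2$ cannot be improved. Take $A=0$ and let $X,W$ be nested lattice codewords of powers $p_1=T-1$ and $p_2>1$. Their sum can be decoded at rates approaching $\frac12\log\bigl(p_k+p_k/(p_1+p_2)\bigr)$, $k=1,2$~\cite{ZG17}. In the limit of large $n$ one has $\ell=0$. As $T\to\infty$ with $p_2$ fixed, $\delta_T(X)\sim p_2/(2T^2)$, whereas $\Delta_T(X,W)\geq\frac12\log p_2-o(1)$.
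\end{remark}

\section{Corner Points for $K$ Users}

The two propositions can now be applied to one user after another. Suppose that the first $k-1$ users almost fill the capacity available to them at receiver~1. Proposition~\ref{prop:flat} then bounds the rate of user~$k$. If this bound is almost met, Proposition~\ref{prop:noalign} shows that the first $k$ users almost fill the capacity available to them.

\begin{theorem}\label{th:outer}
Suppose that $g_{1k}>0$ for all $k$. Let
\[
\sigma=\max_{1\leq k\leq K}\frac{g_{kk}}{g_{1k}},\qquad c=9\,\sigma\,\gamma(T_1)\,T_K^2.
\]
Every achievable $(R_1,\dots,R_K)$ satisfies
\begin{equation}\label{eq:outer}
\sum_{j=1}^k c^{\,k-j}\,(R_j^*-R_j)\geq0,\qquad k=1,\dots,K.
\end{equation}
Consequently, if $\mu_K\geq0$ and $\mu_k\geq c\,\mu_{k+1}$ for all $k<K$, then
\begin{equation}\label{eq:weighted}
\sum_{k=1}^K\mu_kR_k\leq\sum_{k=1}^K\mu_kR_k^*.
\end{equation}
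\end{theorem}

\begin{proof}
Fix a code. Subtracting the mean of each input changes no mutual information and increases no average power. We may therefore assume that the vectors $V_j=a_{1j}X_j$ have zero mean and satisfy $|V_j|^2\leq g_{1j}$. Write $\gamma=\gamma(T_1)$ and $Z=Z_1$, and note that $\sigma\geq1$. Define
\[
\Delta_k=\Delta_{T_k}\Bigl(\sum_{j\leq k}V_j,\sum_{j>k}V_j\Bigr),\qquad
\delta_k=\delta_{T_k}\Bigl(\sum_{j\leq k}V_j\Bigr),\qquad
d_k=R_k^*-I(X_k;Y_k).
\]
Let $u_1=d_1$ and $u_k=d_k+c\,u_{k-1}$. We prove by induction that
\begin{equation}\label{eq:ind}
0\leq\Delta_k\leq3T_K^2\,u_k.
\end{equation}
The left inequality is Lemma~\ref{lem:fork}. The right one holds for $k=1$ because $\Delta_1=d_1$.

Let $k\geq2$ and put $A=\sum_{j<k}V_j$, $X=V_k$ and $W=\sum_{j>k}V_j$. By the DPI, removing $W$ from the output can only help $A$, so $\Delta'=\Delta_{T_{k-1}}(A,X)$ is at most $\Delta_{k-1}$. Also,
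\begin{equation}\label{eq:f1}
f_X(1)=h(A+X+Z)-h(Z)-I(A;A+X+Z)=R_k^*-\delta_k+\Delta'.
\end{equation}
Therefore
\begin{subequations}
\begin{align}
I(X_k;Y_k)&\leq f_X(g_{kk}/g_{1k})\leq f_X(\sigma)&&\text{(DPI)}\\
&\leq f_X(1)+\gamma\,(\sigma-1)\,\Delta'&&\text{(Prop.~\ref{prop:flat})}\\
&\leq R_k^*-\delta_k+\gamma\sigma\Delta_{k-1},&&\text{(by \eqref{eq:f1})}
\end{align}
\end{subequations}
which reads $\delta_k\leq d_k+\gamma\sigma\Delta_{k-1}$. Next apply Proposition~\ref{prop:flat} and Lemma~\ref{lem:fork} to the pair $(A,X+W)$. The quantity $\ell$ of Proposition~\ref{prop:noalign} satisfies
\[
\ell=f_{X+W}(2)-f_{X+W}(1)+\lambda(A,X+W)\leq(\gamma+1)\Delta_{k-1}\leq2\gamma\sigma\Delta_{k-1}.
\]
Combining these two bounds,
\begin{subequations}
\begin{align}
\Delta_k&\leq3T_K^2\,(\delta_k+\ell)&&\text{(Prop.~\ref{prop:noalign})}\\
&\leq3T_K^2\,(d_k+3\gamma\sigma\Delta_{k-1})\\
&\leq3T_K^2\,(d_k+c\,u_{k-1}),&&\text{(induction)}
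\end{align}
\end{subequations}
which proves~\eqref{eq:ind}.

In particular $u_k=\sum_{j\leq k}c^{\,k-j}d_j\geq0$. Along a sequence of codes with vanishing error probability, Fano's inequality gives $d_j\leq R_j^*-R_j+o(1)$, and~\eqref{eq:outer} follows. To obtain~\eqref{eq:weighted}, multiply the $k$th inequality in~\eqref{eq:outer} by $\mu_k-c\,\mu_{k+1}$, with $\mu_{K+1}=0$, and sum over $k$.
\end{proof}

\begin{remark}
The equivocation of all $K$ messages given $Y_1$, divided by $n$, equals $\sum_k(R_k-R_k^*)+\Delta_K$. By~\eqref{eq:ind} it vanishes along any sequence of reliable codes whose rates tend to $R^*$. In this sense no alignment takes place at receiver~1.
\end{remark}

\begin{theorem}\label{th:corners}
Suppose that $g_{1k}>0$ for all $k$ and that $R^*$ is achievable. Then $R^*$ is the corner point for the order $1,\dots,K$. It is the unique maximizer of $\sum_k\mu_kR_k$ over the capacity region whenever $\mu_K>0$ and $\mu_k>c\,\mu_{k+1}$ for all $k<K$.

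The hypotheses hold after every relabeling of the users, so that~\eqref{eq:star} gives all $K!$ corner points, in each of the following cases:
\begin{enumerate}
\item[(a)] the channel is fully connected with dominant direct links;
\item[(b)] $g_{ii}=P$ and $g_{ij}=\alpha P$ for all $i\neq j$, where $0<\alpha\leq1+P$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $R_j=R_j^*$ for all $j<k$, then~\eqref{eq:outer} gives $R_k\leq R_k^*$. Hence $R^*$ is the corner point. For the stated weights, equality in~\eqref{eq:weighted} forces equality in every inequality of~\eqref{eq:outer}, so $R=R^*$.

Conditions (a) and (b) do not depend on the labeling, so it remains to achieve $R^*$. Use independent Gaussian codebooks. Receiver~1 decodes users $K,\dots,1$ successively. Consider a receiver $k\geq2$.

In case (a) it treats all interference as noise. This succeeds because $R_k^*\leq C(g_{1k}/T_1)$ and~\eqref{eq:dom} holds with $i=1$, $j=k$.

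In case (b) with $\alpha\leq1$, it treats user~1 as noise and decodes users $2,\dots,K$ jointly. Receiver~1 can decode these users with received powers $\alpha P$ in noise $1+P$. Receiver~$k$ has received powers at least $\alpha P$ and noise $1+\alpha P\leq1+P$, so its multiple-access region is at least as large.

In case (b) with $1<\alpha\leq1+P$, it decodes all users jointly. Here $R_1^*\geq\dots\geq R_K^*$, so any $m$ users have total rate at most $\frac12\log T_m=C\bigl(P+(m-1)\alpha P\bigr)$. Their total received power is at least $P+(m-1)\alpha P$. All multiple-access constraints are therefore met.
\end{proof}

\begin{remark}
In case (b) the corner points are the permutations of
\[
\Bigl(C(P),\;C\Bigl(\frac{\alpha P}{1+P}\Bigr),\;C\Bigl(\frac{\alpha P}{1+P+\alpha P}\Bigr),\;\dots,\;C\Bigl(\frac{\alpha P}{1+P+(K-2)\alpha P}\Bigr)\Bigr).
\]
They depend neither on the signs nor on the arithmetic nature of the gains. The range of $\alpha$ cannot be enlarged, since the second entry exceeds $C(P)$ when $\alpha>1+P$. Outside (a) and (b), one can test whether Gaussian point-to-point codes achieve $R^*$ using~\cite{BET11}.
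\end{remark}

\section{Between the Corner Points}

It is tempting to conclude that a user at full capacity always forces the others into the multiple-access region of its receiver. For $\cS\subseteq\{2,\dots,K\}$ write $R(\cS)=\sum_{k\in\cS}R_k$ and $g(\cS)=\sum_{k\in\cS}g_{1k}$. Let $\cF$ be the set of rates such that
\begin{equation}\label{eq:face}
R_1=C(g_{11}),\qquad R(\cS)\leq C\bigl(g(\cS)/T_1\bigr)\quad\text{for all }\cS,
\end{equation}
with equality for $\cS=\{2,\dots,K\}$. The vertices of this polytope are the points~\eqref{eq:star} for the $(K-1)!$ orders that start with user~1.

The lattice schemes of~\cite{WNPS10,NG11} beat joint decoding only when the powers are large enough. We show that a different kind of alignment helps at all powers. Two users add rare pulses to their Gaussian codewords, as in flash signaling~\cite{Verdu02}. Receiver~1 locates the pulses but does not learn who sent them. This saves one bit per pulse, much as in unsourced random access~\cite{Polyanskiy17}. Detection errors are removed by a common linear code, following K\"orner and Marton~\cite{KM79}.

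Fix $\kappa>0$. For small $p>0$, let $B_1,B_2$ be independent with i.i.d.\ Bernoulli$(p)$ entries, and set
\[
b=\sqrt{2\kappa\log(1/p)},\qquad V=b\,(B_1+B_2).
\]
All asymptotics in $p$ are for $p\to0$. Note that $pb^2\to0$ and that, per letter,
\begin{equation}\label{eq:gain}
2H(B_1)-H(V)=H(B_1\,|\,V)=2p(1-p)\log2.
\end{equation}
The next two lemmas show that the pulses are hidden by a noise of variance above $\kappa$, and are visible in a noise of variance below $\kappa$.

\begin{lemma}\label{lem:hidden}
Let $\tau_0>\kappa$. The per-letter divergence $D(V+G_\tau\,\|\,G_\tau)$ is $o(p)$, uniformly in $\tau\geq\tau_0$.
\end{lemma}

\begin{proof}
Take $n=1$. Let $L$ be the density of $V+G_\tau$ with respect to the law of $G_\tau$, under which all norms and expectations are taken. For $0<\theta\leq1/3$,
\[
L\log L-L+1\leq|L-1|^{1+\theta}/\theta.
\]
Indeed, for $L\leq1$ the left side is at most $(L-1)^2$. For $L\geq1$ it is at most $(L-1)\log L$, and $\theta\log L\leq L^\theta-1\leq(L-1)^\theta$. The expectation of the left side is the divergence.

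The likelihood ratio of a shift by $v$ has $(1+\theta)$-norm $e^{\theta v^2/(2\tau)}$. With $x=\kappa/\tau_0<1$, Minkowski's inequality gives
\[
\|L-1\|_{1+\theta}\leq4p^{1-\theta x}+2p^{2-4\theta x}\leq6p^{1-\theta x}.
\]
Choose $\theta$ so small that $(1+\theta)(1-\theta x)>1$.
\end{proof}

\begin{lemma}\label{lem:visible}
Let $0<N<\kappa$ and $\beta_1,\beta_2\neq1$. For small $p$ there are two independent random codes of rate $\rho=H(B_1)-o(p)$ whose transmitted words are distributed as $B_1,B_2$ over the ensemble, and which have the following property. For any $t\leq N$, with average error probability vanishing as $n\to\infty$, one can recover
\begin{enumerate}
\item[(i)] the vector $V$ from $V+G_t$;
\item[(ii)] the first message from $b(B_1+\beta_1B_2)+G_t$, and the second from $b(B_2+\beta_2B_1)+G_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\eta<1$ such that $(1-\eta)^2\kappa>N$ and $2\eta\leq|1-\beta_i|$ for $i=1,2$. In each coordinate, let the receiver output $1$ if its observation is within distance less than $\eta b$ of $b$, and $0$ otherwise. This estimates $B_1+B_2$ in (i), and the desired $B_i$ in (ii). Separating the cases of zero, one and two pulses, the probability of a symbol error is at most
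\[
p^{(1-\eta)^2\kappa/N}+4p^{1+\eta^2\kappa/N}+p^2.
\]
For small $p$ this is at most $\pi=p^{1+\nu}$, for some fixed $\nu>0$. By the law of large numbers, there are at most $2n\pi$ symbol errors with probability tending to one.

By the Gilbert--Varshamov bound, there is a linear code in $\mathbb F_3^n$ with minimum distance above $4n\pi$ and at most $e^{n(r+o(1))}$ cosets, where $r=O(\pi\log(1/\pi))=o(p)$. For each user, draw a coset according to the law of the coset of $B_i$, and make it part of the code. Then draw $e^{n\rho}$ codewords independently from the law of $B_i$ given this coset, where $\rho=H(B_1)-r-p^2$. Over the ensemble, the transmitted word is i.i.d.\ Bernoulli$(p)$.

The receivers know the cosets of $B_1$, $B_2$ and $B_1+B_2$, so they can correct $2n\pi$ errors. The integer sum $B_1+B_2$ is determined by its residue modulo~$3$. This proves (i), and shows that the desired codeword is recovered in (ii).

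It remains to check that this codeword identifies the message. With probability tending to one, it has probability at most $e^{-n(H(B_1)-p^2/4)}$ and its coset has probability at least $e^{-n(r+p^2/4)}$. Its conditional probability given the coset is then at most $e^{-n(\rho+p^2/2)}$. By the union bound, the probability that it occurs a second time in the codebook vanishes.
\end{proof}

\begin{theorem}\label{th:between}
Let $K\geq3$. Suppose that the channel is fully connected with dominant direct links, and that
\begin{equation}\label{eq:generic}
a_{jj}a_{1l}\neq a_{jl}a_{1j}\qquad\text{for all distinct } j,l\geq2.
\end{equation}
Then a point of $\cF$ is Pareto optimal in the capacity region if and only if it is a vertex of $\cF$. In particular, there are achievable rates with $R_1=C(g_{11})$ and $\sum_kR_k>C\bigl(\sum_kg_{1k}\bigr)$.
\end{theorem}

\begin{proof}
The vertices are Pareto optimal by Theorem~\ref{th:corners}. Let $R\in\cF$ be any other point. All its coordinates are positive. Call $\cS$ tight if equality holds in~\eqref{eq:face}. By strict concavity of $C$, two incomparable tight sets would make their union or their intersection violate~\eqref{eq:face}. The tight sets therefore form a chain. Since $R$ is not a vertex, there are consecutive tight sets $\cS_-\subset\cS_+$ whose difference $\cJ$ contains two distinct users $j$ and $l$. With $N=T_1+g(\cS_-)$, we have
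\begin{subequations}
\begin{align}
R(\cS)&\leq C\bigl(g(\cS)/(N+g(\cJ))\bigr)&&\text{if }\cS\cap\cS_+=\emptyset,\label{eq:top}\\
R(\cS)&<C\bigl(g(\cS)/N\bigr)&&\text{if }\emptyset\neq\cS\subsetneq\cJ,\label{eq:slack}\\
R(\cJ)&=C\bigl(g(\cJ)/N\bigr).\label{eq:tight}
\end{align}
\end{subequations}
We show that $R_j$ can be raised to $R_j+p$ for small $p$, all other rates being unchanged.

\emph{Encoding.} Fix $N<\kappa<N+g(\cJ)$. Users $j$ and $l$ employ the pulse codes of Lemma~\ref{lem:visible} with
\[
\beta_1=\frac{a_{1j}a_{jl}}{a_{jj}a_{1l}},\qquad\beta_2=\frac{a_{1l}a_{lj}}{a_{ll}a_{1j}},
\]
which differ from $1$ by~\eqref{eq:generic}. They transmit so that
\[
a_{1j}X_j=U_j+bB_1,\qquad a_{1l}X_l=U_l+bB_2.
\]
Here $U_j$ and $U_l$ come from Gaussian codebooks of variances $g_{1j}-pb^2$ and $g_{1l}-pb^2$, with rates $R_j+p-\rho$ and $R_l-\rho$. Every other user $k$ transmits $a_{1k}X_k=U_k$ from a Gaussian codebook of variance $g_{1k}$ and rate $R_k$. All codebooks are independent.

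Over the ensemble, all these signals are independent and i.i.d. We may thus apply the multiple-access coding theorem with undecoded signals treated as memoryless noise. We also use the fact that, for Gaussian inputs, Gaussian noise gives the smallest mutual information among independent noises of given variance~\cite{EK11}. Arbitrarily small back-offs in rate and power are left implicit.

\emph{Receiver 1.} It first decodes the interferers outside $\cS_+$. The remaining signals and noise have total variance at most $N+g(\cJ)$, so this succeeds by~\eqref{eq:top}.

It then decodes $(U_k)_{k\in\cJ}$ jointly, in a noise distributed as $V+G_N$. Since $pb^2\to0$ and $\rho\to0$, the constraints for proper subsets of $\cJ$ hold for small $p$ by~\eqref{eq:slack}. Put $\tau=N+g(\cJ)-2pb^2$. The admissible sum-rate is
\begin{subequations}
\begin{align}
h(V+G_\tau)-h(V+G_N)
&\geq\frac12\log\frac\tau N+\frac{|V|^2}{2\tau}-D(V+G_\tau\,\|\,G_\tau)-H(V)\\
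&\geq C\bigl(g(\cJ)/N\bigr)-H(V)-o(p).\label{eq:avail}
\end{align}
\end{subequations}
The first step uses $h(V+G_N)\leq h(G_N)+H(V)$. The second uses $|V|^2\geq2pb^2$, the inequality $x\geq\log(1+x)$ and Lemma~\ref{lem:hidden}. By~\eqref{eq:tight} and~\eqref{eq:gain}, the required sum-rate is
\[
R(\cJ)+p-2\rho=C\bigl(g(\cJ)/N\bigr)-H(V)-(2\log2-1)\,p+o(p).
\]
As $2\log2>1$, this is below~\eqref{eq:avail} for small $p$.

The receiver is now left with $V+G_N$, and removes $V$ by Lemma~\ref{lem:visible}(i). It decodes the users of $\cS_-$ in Gaussian noise of variance $T_1$, which~\eqref{eq:face} allows. Finally it decodes user~1 free of interference.

\emph{Other receivers.} A receiver $k\notin\{1,j,l\}$ treats all interference as noise. It succeeds by~\eqref{eq:dom}, because $R_k\leq C(g_{1k}/T_1)$. Receiver~$j$ decodes $U_j$ in the same way. This succeeds for small $p$ because~\eqref{eq:slack} gives the strict inequality $R_j<C(g_{1j}/T_1)$. After removing $U_j$ and multiplying by $a_{1j}/a_{jj}$, it observes $b(B_1+\beta_1B_2)+G_t$, where by~\eqref{eq:dom}
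\[
t\leq\frac{g_{1j}}{g_{jj}}\Bigl(1+\sum_{m\neq j}g_{jm}\Bigr)\leq T_1\leq N.
\]
It recovers its pulse message by Lemma~\ref{lem:visible}(ii). Receiver~$l$ proceeds likewise.

Thus $R$ is not Pareto optimal. For $K\geq3$ the polytope $\cF$ does contain such a point, and all its points have sum-rate $C(\sum_kg_{1k})$. This proves the last assertion.
\end{proof}

\section{Conclusion}

Costa's corner point bound extends to any number of users as soon as the leading receiver hears all of them, and it holds in the stronger form of a weighted sum-rate bound. It determines every corner point of fully connected channels with dominant direct links, and of symmetric channels with $0<\alpha\leq1+P$. In the former class, for $K\geq3$ and generic gains, alignment beats joint decoding at every point of $\cF$ other than the corners. No attempt was made to optimize the constant $c$. The corner points of channels for which $R^*$ is not achievable remain open, as does the exact shape of the face $R_1=C(g_{11})$.

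\end{document}
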